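# A Short Convergence Proof for Inertial Relaxed CQ Algorithms in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

Li, Wu, and Wang proposed two inertial relaxed CQ algorithms for consistent split feasibility problems whose constraints are level sets of convex functions with subdifferentials bounded on bounded sets. Their main theorem states that the anchored algorithm converges strongly to the solution nearest to the anchor, provided that the anchoring weights vanish and are not summable, the inertial terms are negligible relative to these weights, and the relaxation parameters stay in a compact subset of $(0,4)$. We give a short, self-contained proof of this theorem. It needs no prior bound on the iterates, no asymptotic regularity, and no auxiliary lemma on real sequences, and it avoids an invalid step in the original argument. The same estimates prove their theorem on the other algorithm, which has summable inertial terms and step lengths that are square summable but not summable. For that algorithm we also show that the whole sequence, and not only a subsequence, converges weakly.

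## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces, let $C\subseteq H_1$ and $Q\subseteq H_2$ be closed convex sets, and let $A:H_1\to H_2$ be a bounded linear operator. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of

$$S=\{x\in C: Ax\in Q\}.$$

Byrne's CQ algorithm [2] solves it by the projected gradient iteration

$$x_{n+1}=P_C\big(x_n-\gamma A^*(I-P_Q)Ax_n\big),\qquad 0<\gamma<2/\|A\|^2 .$$

When $C$ and $Q$ are level sets, Yang [3] replaced them by half-spaces that contain them. López et al. [4] gave a step size that does not involve $\|A\|$, and Dang et al. [5] added an inertial term to the relaxed method.

Li, Wu, and Wang [6] combined these devices, allowing balls as well as half-spaces. Their Theorem 1 gives a subsequence that converges weakly to a solution. Their Theorem 2, which we regard as the main result, gives strong convergence to $P_Su$ for an iteration of the form

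$$x_{n+1}=\beta_nu+P_{C_n}[(1-\beta_n)y_n],\tag{1}$$

where $C_n\supseteq C$ and $y_n$ results from an inertial gradient step. Their proof bounds the iterates by a lemma of Maingé, estimates $\|x_{n+1}-x_n\|$, and verifies the subsequence hypothesis of a lemma of He and Yang [7].

Shorter arguments exist for the ordinary Halpern iteration $x_{n+1}=\beta_nu+(1-\beta_n)T_nx_n$. The shortest one known to us at a comparable level of generality is that of Khatibzadeh and Mohebbi [8, Theorem 2.3]. It also starts with boundedness, and then invokes the subsequence lemma of Saejung and Yotkaew [9]. The recent finite-dimensional analysis of Barros et al. [10] likewise uses a scalar lemma with a subsequence hypothesis. These results are not stated for inertial terms or for the update (1).

Our proof of the main theorem rests on one inequality. With $z=P_Su$ and $s_n=\|x_n-z\|^2$, it reads

$$s_{n+1}\le\Big(1-\frac{\beta_n}{2}\Big)s_n+\beta_n\big[\|u-z\|^2-(1-\beta_n)E_n+o(1)\big],$$

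where $E_n$ is $\|y_n-u\|^2$ plus a penalty for infeasibility with weight $1/\beta_n$. If $\liminf E_n$ were smaller than $\|u-z\|^2$, a weak limit would be a solution closer to $u$ than $z$. Thus the bracket has nonpositive upper limit, and $s_n\to0$. No bound on $\{x_n\}$ is needed, because a bound on $E_n$ already confines $y_n$ to a ball.

Several ingredients are known. The term $\|y_n-u\|^2$ and its weak lower semicontinuity are used in [8]. We recall the division of the residual by the anchoring weight from work on self-adaptive methods such as [11], and the comparison with a penalized problem from work on Tikhonov dynamics such as [12]. The last lines of the proof are the usual argument for Xu's lemma [13]. Our contribution is to combine these ideas so that both the boundedness step and the subsequence lemma disappear, and to handle the update (1) by a shifted projection inequality.

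Section 2 contains that inequality. Section 3 proves both theorems of [6], numbered as they are there, and then strengthens the first. Section 4 compares the proofs, and Section 5 concludes.

## 2. Preliminaries

Let $H$ be a real Hilbert space. We write $\rightharpoonup$ for weak convergence and $d(x,K)$ for the distance from $x$ to $K$. We use the following textbook facts [14]:

- Closed balls are weakly sequentially compact, and weakly convergent sequences are bounded.
- Bounded linear operators preserve weak convergence.
- Lower semicontinuous convex functions are weakly lower semicontinuous.

We also use the identity

$$\|ta+(1-t)b\|^2=t\|a\|^2+(1-t)\|b\|^2-t(1-t)\|a-b\|^2\tag{2}$$

and the basic property of the projection onto a nonempty closed convex set $K\subseteq H$:

$$\langle v-P_Kv,\;P_Kv-z\rangle\ge0\qquad(v\in H,\ z\in K).\tag{3}$$

**Lemma 1.** *For such a set $K$, all $v,e\in H$, and all $z\in K$,*

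$$\|P_Kv+e-z\|^2\le\|v+e-z\|^2-d(v+e,K)^2+\|e\|^2 .$$

*Proof.* Put $a=v-P_Kv$ and $b=P_Kv-z$. By (3),

$$\|a+b+e\|^2-\|a+e\|^2-\|b+e\|^2+\|e\|^2=2\langle a,b\rangle\ge0 .$$

It remains to note that $\|a+e\|\ge d(v+e,K)$. ∎

## 3. Convergence Analysis

Throughout this section we work in the setting of [6]. The set $S$ is nonempty, and

$$C=\{x\in H_1:c(x)\le0\},\qquad Q=\{y\in H_2:q(y)\le0\}.$$

The functions $c$ and $q$ are lower semicontinuous and strongly convex with moduli $\alpha_1,\alpha_2\ge0$, where modulus $0$ means ordinary convexity. Their subdifferentials are bounded on bounded sets and nonempty at the points where the algorithms evaluate them.

Both algorithms start from arbitrary $x_0,x_1\in H_1$ and a positive sequence $\{\varepsilon_n\}$. At step $n\ge1$ they form $w_n=x_n+\theta_n(x_n-x_{n-1})$, with $\theta_n$ chosen so that

$$\|w_n-x_n\|\le\varepsilon_n.\tag{4}$$

The rule for $\theta_n$ in [6, (38) and (70)] implies (4), and we need nothing else from it. Given $\xi_n\in\partial c(w_n)$ and $\zeta_n\in\partial q(Aw_n)$, let

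$$\begin{aligned}
C_n&=\{x: c(w_n)+\langle\xi_n,x-w_n\rangle+\tfrac{\alpha_1}{2}\|x-w_n\|^2\le0\},\\
Q_n&=\{y: q(Aw_n)+\langle\zeta_n,y-Aw_n\rangle+\tfrac{\alpha_2}{2}\|y-Aw_n\|^2\le0\}.
\end{aligned}$$

**Lemma 2.** *We have $C\subseteq C_n$ and $Q\subseteq Q_n$. Moreover, along any subsequence on which $w_n\rightharpoonup x$:*

*(i) if $d(w_n,C_n)\to0$, then $x\in C$;*

*(ii) if $d(Aw_n,Q_n)\to0$, then $Ax\in Q$.*

*Proof.* For $v\in C$ and $0<t<1$,

$$\langle\xi_n,v-w_n\rangle\le\frac{c(w_n+t(v-w_n))-c(w_n)}{t}\le c(v)-c(w_n)-\frac{\alpha_1}{2}(1-t)\|v-w_n\|^2 .$$

Letting $t\to0$ gives $v\in C_n$. Next, inserting $P_{C_n}w_n$ in the definition of $C_n$ gives $c(w_n)\le\|\xi_n\|\,d(w_n,C_n)$. Along the subsequence, $\{\xi_n\}$ is bounded, so in case (i) we obtain $c(x)\le\liminf c(w_n)\le0$. The same arguments apply to $q$, since $Aw_n\rightharpoonup Ax$. ∎

For a step size $\tau_n\ge0$, put

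$$r_n=d(Aw_n,Q_n),\qquad g_n=A^*(I-P_{Q_n})Aw_n,\qquad y_n=w_n-\tau_ng_n .$$

In the notation of [6], $f_n(w_n)=r_n^2/2$ and $\nabla f_n(w_n)=g_n$. When $g_n=0$, every quotient with $\|g_n\|$ in its denominator is taken to be $0$.

**Lemma 3.** *We have $\|g_n\|\le\|A\|r_n$, and $g_n=0$ only if $r_n=0$. For $z\in S$ and $s_n=\|x_n-z\|^2$,*

$$\|y_n-z\|^2\le(1+\varepsilon_n)(s_n+\varepsilon_n)-2\tau_nr_n^2+\tau_n^2\|g_n\|^2 .\tag{5}$$

*Proof.* The first bound is immediate. Since $Az\in Q_n$, (3) gives

$$\langle g_n,w_n-z\rangle=r_n^2+\langle Aw_n-P_{Q_n}Aw_n,\;P_{Q_n}Aw_n-Az\rangle\ge r_n^2,$$

which proves the second assertion. By (4) and $2\sqrt{s_n}\le1+s_n$,

$$\|w_n-z\|^2\le(\sqrt{s_n}+\varepsilon_n)^2\le(1+\varepsilon_n)(s_n+\varepsilon_n).$$

Expanding $\|w_n-z-\tau_ng_n\|^2$ now yields (5). ∎

The convergence theorems concern infinite sequences, so we state the algorithms without the stopping test of [6]. This covers every nonterminating run of the original algorithms.

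**Algorithm 1.** Choose $\sigma_n\ge0$ and set

$$\tau_n=\frac{\sigma_n}{\|g_n\|},\qquad x_{n+1}=P_{C_n}y_n .$$

**Theorem 1.** *Suppose that $\sum\varepsilon_n<\infty$, $\sum\sigma_n=\infty$, and $\sum\sigma_n^2<\infty$. Then the sequence generated by Algorithm 1 has a subsequence that converges weakly to a point of $S$.*

*Proof.* Fix $z\in S$ and $L>\|A\|$, and let $s_n=\|x_n-z\|^2$. We have $\|y_n-w_n\|\le\sigma_n$ and, by Lemma 3, $\tau_nr_n^2\ge\sigma_nr_n/L$. Lemma 1 with $e=0$ and (5) give

$$s_{n+1}+D_n\le(1+\varepsilon_n)(s_n+\varepsilon_n)+\sigma_n^2,\qquad D_n=\frac{2\sigma_nr_n}{L}+d(y_n,C_n)^2 .$$

By induction, $s_n\le\big(s_1+\sum_k(\varepsilon_k+\sigma_k^2)\big)\prod_k(1+\varepsilon_k)<\infty$. Hence $s_{n+1}+D_n\le s_n+b_n$ for some summable $b_n\ge0$. The nonnegative sequence $s_n+\sum_{k\ge n}b_k$ therefore decreases by at least $D_n$ at step $n$. It follows that $\{s_n\}$ converges and $\sum D_n<\infty$. Since $\sigma_n\to0$, we conclude that

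$$\lim_n\|x_n-z\|\ \text{exists for every }z\in S,\qquad\sum_n\sigma_nr_n<\infty,\qquad d(w_n,C_n)\to0 .\tag{6}$$

As $\sum\sigma_n=\infty$, we have $\liminf r_n=0$. Choose a subsequence along which $r_n\to0$ and $x_n\rightharpoonup x$. Then $w_n\rightharpoonup x$ by (4), and $x\in S$ by Lemma 2. ∎

We turn to the main theorem. Its proof does not use Theorem 1.

**Algorithm 2.** Choose $u\in H_1$, $\beta_n\in(0,1)$, and $\rho_n\in(0,4)$, and set

$$\tau_n=\frac{\rho_nr_n^2}{2\|g_n\|^2},\qquad x_{n+1}=\beta_nu+P_{C_n}[(1-\beta_n)y_n].$$

**Theorem 2.** *Suppose that $\beta_n\to0$, $\sum\beta_n=\infty$, $\varepsilon_n=o(\beta_n)$, and $\kappa:=\inf_n\rho_n(4-\rho_n)>0$. Then the sequence generated by Algorithm 2 converges strongly to $z=P_Su$.*

*Proof.* Put $s_n=\|x_n-z\|^2$, $t_n=r_n^2/(2\|g_n\|)$, and $h_n=\beta_nu+(1-\beta_n)y_n$. The last two terms of (5) add up to $-\rho_n(4-\rho_n)t_n^2$, so Lemma 3 gives

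$$\|y_n-z\|^2\le(1+\varepsilon_n)(s_n+\varepsilon_n)-\kappa t_n^2,\qquad\|y_n-w_n\|\le4t_n,\qquad r_n\le2\|A\|t_n .\tag{7}$$

Apply Lemma 1 with $K=C_n$, $v=(1-\beta_n)y_n$, and $e=\beta_nu$, and expand $\|h_n-z\|^2$ by (2):

$$s_{n+1}\le(1-\beta_n)\|y_n-z\|^2+\beta_n\|u-z\|^2-\beta_n(1-\beta_n)\|y_n-u\|^2-d(h_n,C_n)^2+\beta_n^2\|u\|^2 .$$

For large $n$ we have $(1-\beta_n)(1+\varepsilon_n)\le1-\beta_n/2$, and then (7) yields

$$s_{n+1}\le\Big(1-\frac{\beta_n}{2}\Big)s_n+\beta_n\Big[\|u-z\|^2-(1-\beta_n)E_n+\frac{\varepsilon_n}{\beta_n}+\beta_n\|u\|^2\Big],\tag{8}$$

where

$$E_n=\|y_n-u\|^2+\frac{\kappa t_n^2+d(h_n,C_n)^2}{\beta_n}.$$

We claim that $\liminf E_n\ge\|u-z\|^2$. Otherwise $E_n\le R^2$ along a subsequence, for some $0\le R<\|u-z\|$. Along it, $\|y_n-u\|\le R$, $t_n\to0$, and $d(h_n,C_n)\to0$. We may also assume that $y_n\rightharpoonup x$, where $\|x-u\|\le R$. Now $h_n-y_n=\beta_n(u-y_n)\to0$, and (7) gives $w_n-y_n\to0$ and $r_n\to0$. Thus $w_n\rightharpoonup x$ and $d(w_n,C_n)\to0$, so $x\in S$ by Lemma 2. But $x$ is closer to $u$ than $z=P_Su$, a contradiction.

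Let $\eta>0$. By the claim, there is $N$ such that, for $n\ge N$, inequality (8) holds with its bracket at most $\eta/2$. For these $n$,

$$s_{n+1}-\eta\le\Big(1-\frac{\beta_n}{2}\Big)(s_n-\eta)\le\dots\le(s_N-\eta)\prod_{k=N}^n\Big(1-\frac{\beta_k}{2}\Big).$$

The product tends to $0$ because $\sum\beta_k=\infty$. Hence $\limsup s_n\le\eta$ for every $\eta>0$, and $x_n\to z$. ∎

**Remark 1.** Algorithm 2 of [6] also requires $\sum\varepsilon_n<\infty$, $0\le\theta_n\le\theta<1$, and $x_0,x_1\in C$. The proof above uses none of these conditions.

Both theorems of [6] are now proved. The next result is a supplement. It is analogous to the weak convergence theorem of Alber et al. [15] for projected subgradient steps with a fixed constraint set, and its proof ends with Opial's argument [16].

**Theorem 3.** *Under the assumptions of Theorem 1, the whole sequence generated by Algorithm 1 converges weakly to a point of $S$.*

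*Proof.* Suppose that $x_n\rightharpoonup x$ along an infinite index set $J$. By (4), (6), and Lemma 2, $x\in C$. To show that $x\in S$, put

$$\delta_n=\Big(\frac1n+\sum_{k\ge n}\sigma_kr_k\Big)^{1/2},$$

so that $\delta_n\to0$. Let $m(n)$ be the least $m\ge n$ with $r_m\le\delta_n$; it exists because $\liminf r_k=0$. Then

$$\sum_{n\le k<m(n)}\sigma_k\le\frac1{\delta_n}\sum_{k\ge n}\sigma_kr_k\le\delta_n .$$

Since $x\in C_k$, we have $\|x_{k+1}-x\|\le\|y_k-x\|\le\|x_k-x\|+\varepsilon_k+\sigma_k$. Summing over $n\le k<m(n)$ gives

$$\|x_{m(n)}-x\|\le\|x_n-x\|+o(1).\tag{9}$$

Shrink $J$ so that $m(n)$ is strictly increasing and $x_{m(n)}\rightharpoonup z$ along $J$. As $r_{m(n)}\to0$, (4), (6), and Lemma 2 give $z\in S$. Hence $\ell=\lim_k\|x_k-z\|^2$ exists. The quantity

$$\|x_k-x\|^2=\|x_k-z\|^2-2\langle x_k-z,x-z\rangle+\|x-z\|^2$$

tends to $\ell+\|x-z\|^2$ for $k=m(n)$ and to $\ell-\|x-z\|^2$ for $k=n$, as $n\to\infty$ in $J$. By (9), $x=z\in S$.

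Finally, let $x,x'$ be two weak cluster points. Both lie in $S$, so $\|x_n-x\|^2-\|x_n-x'\|^2$ converges by (6), and hence so does $\langle x_n,x-x'\rangle$. Its limit equals both $\langle x,x-x'\rangle$ and $\langle x',x-x'\rangle$, so $x=x'$. The bounded sequence $\{x_n\}$ thus has exactly one weak cluster point and converges weakly to it. ∎

## 4. Comparison with Earlier Proofs

The table lists the ingredients of three strong convergence proofs. The theorem in [8] is set in Hadamard spaces, and we compare only its Hilbert space case.

| Ingredient | [6, Theorem 2] | [8, Theorem 2.3] | Theorem 2 above |
|---|---|---|---|
| Iteration treated | (1), with inertia | Halpern, without inertia | (1), with inertia |
| Prior proof that $\{x_n\}$ is bounded | yes | yes | no |
| Scalar lemma with a subsequence hypothesis | He–Yang | Saejung–Yotkaew | none |
| Estimate of $\Vert x_{n+1}-x_n\Vert$ | yes | no | no |

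Lemma 1 also replaces an invalid step. Displays (73) and (78) of [6] use the inequality

$$\|P_{C_n}[(1-\beta_n)y_n]-(1-\beta_n)z\|\le(1-\beta_n)\|y_n-z\|.\tag{10}$$

This would follow from $(1-\beta_n)z\in C_n$, but only $z\in C_n$ is known.

**Example 1.** Let $H_1=H_2=\mathbb R$, $A=I$, $c(x)=q(x)=(x-2)^2-1$, $\alpha_1=\alpha_2=2$, and $u=1/2$. Then $C_n=Q_n=S=[1,3]$ and $z=1$. If $x_0=x_1=1$, then $y_1=1$, and (10) reads $\beta_1\le0$, which is false.

With the same data and $x_0=x_1=1+\beta_1/2$, Algorithm 2 gives $x_2=w_1\ne P_Su$. So the stopping test $x_{n+1}=w_n$ of [6] does not certify that $P_Su$ has been reached, and the main theorem must be read as a statement about the infinite sequence.

## 5. Conclusions

The strong convergence theorem of Li, Wu, and Wang follows from inequality (8) and the fact that no solution is closer to the anchor than its projection. The proof covers both ball and half-space relaxations, and it asks of the inertial terms only that they be $o(\beta_n)$. The same three lemmas give their weak convergence theorem, whose conclusion extends to the whole sequence under the same assumptions.
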